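# An SOC-convex Fischer–Burmeister function and the square-root barrier for nonpolyhedral cones

Claude

*Autonomous unpublished manuscript*

The Fischer–Burmeister function of the nonnegative orthant is convex and gives a linear error bound. Chen (2006) showed that its second-order cone (SOC) version is not SOC-convex. We determine how much of the error bound can be kept when convexity is restored. First, we construct an explicit, positively homogeneous, rotation-equivariant modification of this function that is SOC-convex, jointly with its smoothing parameter. On bounded sets it gives an error bound of exponent $1/2$, with a constant independent of the dimension. We then prove a matching lower bound for every nonpolyhedral closed convex cone in $\mathbb R^n$: no complementarity function that is convex with respect to a closed pointed cone in $\mathbb R^m$ has an exponent above $1/2$. The best exponent is $1$ for polyhedral cones, and every number in $(0,1/2]$ is the best exponent of some three-dimensional cone.

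*Keywords:* Second-order cone; SOC-convexity; Complementarity function; Error bound; Polyhedral cone

*Mathematics Subject Classifications 2020:* 26B25; 49J52; 52A20; 90C33

## 1. Introduction

For $n\ge2$, the second-order cone (SOC) is the self-dual cone
$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}.$$
It is the cone of squares for the Jordan product $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, whose unit is $e=(1,0)$. Each of its elements has a unique square root in $\mathcal K^n$.

More generally, let $K\subseteq\mathbb R^n$ be a closed convex cone, $K^*$ its dual, and $\Pi$ the projection onto $K$. We call the pairs in $K\times K^*$ *feasible* and put
$$\mathcal M=\{(x,y)\in K\times K^*\mid\langle x,y\rangle=0\}.$$
A *complementarity function* for $K$ is a map $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ whose zero set is $\mathcal M$. The standard examples are the natural residual and, for $K=\mathcal K^n$, the Fischer–Burmeister function:
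$$r(x,y)=x-\Pi(x-y),\qquad \phi(x,y)=(x^2+y^2)^{1/2}-x-y. \tag{1}$$

On the orthant, the Fischer–Burmeister function is componentwise convex and comparable in norm to $r$. Chen [2] introduced SOC-convexity and examined whether this convexity carries over. He found that $\phi$ is not SOC-convex. He also found that $\|\Pi\phi\|^2$ is not convex, which answers the SOC case of a question of Tseng [15], and that for $n\ge 3$ neither $\Pi$ nor its Chen–Harker–Kanzow–Smale smoothing is SOC-convex [2, Examples 3.5–3.8].

Later work characterized the SOC-convex functions of one variable [3,13]. The published results closest to our subject are those of Miri and Effati [11] and of Huang, Chen and Martínez-Legaz [10]. They show that convexity of a complementarity function conflicts with differentiability, in the scalar case and for general cones respectively. That obstruction is already present on the orthant, so it does not tell us whether Chen's counterexamples are due to the particular functions or to the cone.

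In this article we settle that question. Let $\gamma(K)$ be the best exponent in a local bound $\|r\|\le\kappa\|F\|^\gamma$, where $F$ ranges over the complementarity functions that are convex with respect to some closed pointed cone (Definition 2.1). We prove the following.

1. An explicit modification $\Phi$ of $\phi$ is SOC-convex, retains the symmetries of $\phi$, makes $\|\Pi\Phi\|^2$ convex, and satisfies $\|r\|^2\le6\|(x,y)\|\,\|\Phi\|$ (Proposition 3.1).
2. For $\mathcal K^n$ with $n\ge3$, convexity forces all generalized Jacobians to have rank at most two at complementary pairs whose entries are both nonzero. For the corresponding projection problems, a Newton step cannot guarantee a contraction factor below $1/2$, and $\Phi$ attains this factor in a suitable norm (Proposition 3.2 and Example 3.1).
3. We have $\gamma(K)=1$ for polyhedral $K$, and $\gamma(K)\le1/2$ for every other closed convex cone. Every value in $(0,1/2]$ occurs (Propositions 4.1 and 4.2).

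The main difficulty in the third statement is that no regularity of $K$ is assumed. Its boundary may have zero curvature almost everywhere, so a second-order expansion need not detect anything. We show instead that an exponent above $1/2$ forces $\Pi$ to be piecewise linear.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\operatorname{ri}$ denotes the relative interior, $D$ the derivative, and $\partial$ the convex subdifferential or Clarke's generalized Jacobian [4].

## 2. Complementary pairs and related properties

For $z\in\mathbb R^n$, write $T(z)=(\Pi z,\Pi z-z)$. We begin with three groups of known facts.

**Property 2.1**

(a) $T$ is a bijection from $\mathbb R^n$ onto $\mathcal M$, with inverse $(x,y)\mapsto x-y$, and $\|T(z)\|=\|z\|$. The maps $\Pi$ and $2\Pi-I$ are nonexpansive, and $\Pi$ is the gradient of $\frac12\|\Pi z\|^2$.

(b) $r$ is nonexpansive, and $\|r(p)\|\le\operatorname{dist}(p,\mathcal M)\le\sqrt2\,\|r(p)\|$ for every pair $p$.

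(c) If $(x,y)=T(z)$ and $(u,v)=T(z')$, then $\langle v,x\rangle+\langle u,y\rangle\le\frac14\|z-z'\|^2$.

Part (a) is due to Moreau [12]. Part (b) follows from $2r=x+y-(2\Pi-I)(x-y)$ and $(x-r,y-r)=T(x-y)$. In (c), the left side equals $-\langle x-u,y-v\rangle$, and $-\langle a,b\rangle\le\frac14\|a-b\|^2$.

**Property 2.2** For almost every $z$, the pair $(x,y)=T(z)$ satisfies
$$x\in\operatorname{ri}(K\cap y^\perp),\qquad y\in\operatorname{ri}(K^*\cap x^\perp). \tag{2}$$

Indeed, Drusvyatskiy and Lewis [5, Theorem 3.3] prove that, for an extended-real-valued convex function $f$ on $\mathbb R^n$, the union of the relative boundaries of the sets $\partial f(x)$ is Lebesgue null. Take $f=\frac12\|\cdot\|^2$ on $K$ and $f=+\infty$ elsewhere. Then $\partial f(x)=x-(K^*\cap x^\perp)$, which gives the second relation. Exchanging $K$ and $K^*$ gives the first.

**Property 2.3** ([1,8]) For $K=\mathcal K^n$, the map $\phi$ is a complementarity function, and $\|\phi\|\ge(2-\sqrt2)\|r\|$.

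**Definition 2.1**

(a) Let $\mathcal C\subseteq\mathbb R^m$ be a closed pointed convex cone. A map $F$ into $\mathbb R^m$ is *$\mathcal C$-convex* if
$$(1-\lambda)F(p)+\lambda F(p')-F((1-\lambda)p+\lambda p')\in\mathcal C$$
for all $p,p'$ and $0\le\lambda\le1$. It is *cone-convex* if this holds for some such $\mathcal C$, and *SOC-convex* if it holds for $\mathcal C=\mathcal K^n$.

(b) A complementarity function $F$ *has exponent* $\gamma\in(0,1]$ if there are $\kappa,\rho>0$ such that $\|r(p)\|\le\kappa\|F(p)\|^\gamma$ whenever $\|p\|\le\rho$.

(c) $\gamma(K)$ is the supremum of the exponents of cone-convex complementarity functions for $K$, with any $m$. We put $\gamma(K)=0$ if there are no such exponents.

As in [2, Proposition 4.2], $F$ is $\mathcal C$-convex exactly when $\langle c,F\rangle$ is convex for every $c\in\mathcal C^*$. Since $\mathcal C^*$ spans $\mathbb R^m$, such a map is locally Lipschitz. Our lower bounds rest on the following lemma.

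**Lemma 2.1** *Let $F$ be $\mathcal C$-convex and vanish on $\mathcal M$. Then $F(K\times K^*)\subseteq-\mathcal C$. Moreover, there is $L>0$ such that every $(\bar x,\bar y)\in\mathcal M$ admits a feasible pair $(u,v)$ with $\|(u,v)\|\le\frac12$, $\langle v,\bar x\rangle=\langle u,\bar y\rangle=0$, and*
$$\|F(x,y)\|\le L\big(\langle v,x\rangle+\langle u,y\rangle\big)\quad\text{for all feasible }(x,y). \tag{3}$$

*Proof* A feasible pair $(x,y)$ is the midpoint of $(2x,0)$ and $(0,2y)$, both in $\mathcal M$. This gives the first assertion.

Choose $c\in\mathcal C^*$ with $\langle c,a\rangle\ge\|a\|$ for all $a\in\mathcal C$. The function $g=\langle c,F\rangle$ is convex, and $\|F\|\le-g$ on feasible pairs. Let $L/2>0$ be a Lipschitz constant of $g$ on the ball of radius $2$.

We may scale $(\bar x,\bar y)$ into the unit ball. Write a subgradient of $g$ at that point as $-L(v,u)$. Then $\|(u,v)\|\le\frac12$ and
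$$-g(x,y)\le L\big(\langle v,x-\bar x\rangle+\langle u,y-\bar y\rangle\big).$$
Substituting $(0,0)$ and $(2\bar x,2\bar y)$ gives $\langle v,\bar x\rangle+\langle u,\bar y\rangle=0$, and (3) follows. The right side of (3) is thus nonnegative on $K\times K^*$, so $v\in K^*$ and $u\in K$. Hence $\langle v,\bar x\rangle$ and $\langle u,\bar y\rangle$ both vanish. ■

## 3. An SOC-convex complementarity function

In this section $K=\mathcal K^n$ with $n\ge2$. We include a smoothing parameter, as in [8]. For $p=(x,y,\mu)\in\mathbb R^{2n+1}$, put
$$w=(w_1,w_2)=(x^2+y^2+\mu^2e)^{1/2},\qquad \phi=(\phi_1,\phi_2)=w-x-y,\qquad N=\|p\|.$$
For $\mu=0$, this $\phi$ is the function in (1).

**Definition 3.1** Let $\nu=3w_1-N$. Define $\Phi(0)=0$ and, for $p\ne0$,
$$\Phi(p)=\left(216\,\phi_1+\frac{2\|\phi_2\|^2}{\nu},\ \ \frac{\|\phi_2\|\,\phi_2}{\nu}\right). \tag{4}$$

The constants are not optimized. Since $\|w\|=N$ and $\|w_2\|\le w_1$, we have $\|w_2\|\le N/\sqrt2\le w_1\le N$. Therefore
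$$\Big(\tfrac3{\sqrt2}-1\Big)N\le\nu\le2N,\qquad |\phi_1|\le3N,\qquad\|\phi_2\|\le\tfrac3{\sqrt2}N\le2\nu. \tag{5}$$
Thus $\Phi$ is well defined and continuous.

Let $\Omega$ be the open set on which $x^2+y^2+\mu^2e\in\operatorname{int}\mathcal K^n$. The map $w$ is smooth on $\Omega$. This set contains all points with $\mu\neq0$, and all $(x,y,0)$ with $(x,y)\in\mathcal M$ and $x+y\in\operatorname{int}\mathcal K^n$.

The idea of dominating the nonconvexity of a map by a scalar convex function comes from the theory of delta-convex mappings [16]. Here the dominating function must also vanish on $\mathcal M$, which rules out a multiple of $N$. The next lemma is what allows us to use $\phi_1$ instead.

**Lemma 3.1** *Let $p\in\Omega$, and let primes denote derivatives at $t=0$ along a line $p+td$. Then $w_1''\ge0$ and*
$$\|w_2''\|\le3w_1''+4\sqrt{w_1''N''}. \tag{6}$$

*Proof* Both $w$ and $N$ are positively homogeneous of degree one, so $w''$ and $N''$ do not change when a multiple of $p$ is added to $d$. We may therefore assume $d\perp p$. Then
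$$\|d\|^2=NN''\le2w_1N''. \tag{7}$$

We use the standard Clifford representation of the Jordan product [6]. Choose traceless real symmetric matrices $\Gamma_1,\dots,\Gamma_{n-1}$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. For $a\in\mathbb R^n$, put $\hat a=a_1I+\sum_i(a_2)_i\Gamma_i$. Let $\tau$ be the trace normalized by $\tau(I)=1$, and write $\|A\|_\tau^2=\tau(AA^T)$. The eigenvalues of $\hat a$ are $a_1\pm\|a_2\|$, and
$$\widehat{a\circ b}=\tfrac12(\hat a\hat b+\hat b\hat a),\qquad\tau(\hat a\hat b)=\langle a,b\rangle .$$

Put $X=[\,\hat x\ \ \hat y\ \ \mu I\,]$, $W=\hat w$ and $U=W^{-1}X$. Then $W^2=XX^T$, $UU^T=I$, $X''=0$ and $\|X'\|_\tau=\|d\|$. Let $V=WU'=X'-W'U$. Differentiating $W^2=XX^T$ twice gives
$$\begin{aligned}E:=\tfrac12(WW''+W''W)&=X'X'^T-W'^2\\&=W'UV^T+VU^TW'+VV^T\\&=X'V^T+VX'^T-VV^T.\end{aligned} \tag{8}$$
Since $UU'^T+U'U^T=0$, the second line yields
$$w_1''=\tau(W^{-1}E)=\tau\big(W'(UU'^T+U'U^T)\big)+\tau(WU'U'^T)=\tau(WU'U'^T)\ge0.$$
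The eigenvalues of $W$ lie in $(0,2w_1]$. Hence
$$\|V\|_\tau^2=\tau(W^2U'U'^T)\le2w_1w_1''. \tag{9}$$

For a unit vector $b\in\mathbb R^{n-1}$, the matrix $B=\widehat{(0,b)}$ is orthogonal. Since $E=\widehat{w\circ w''}$, the last line of (8), together with (7) and (9), gives
$$\langle b,\,w_1w_2''+w_1''w_2\rangle=\tau(BE)\le2\|d\|\,\|V\|_\tau+\|V\|_\tau^2\le4w_1\sqrt{w_1''N''}+2w_1w_1''.$$
Now use $\|w_2\|\le w_1$, divide by $w_1$, and maximize over $b$. ■

**Proposition 3.1** *For every $n\ge2$, the following hold.*

(a) *$\Phi$ is SOC-convex on $\mathbb R^{2n+1}$, and $\|\Pi\Phi\|^2$ is convex.*

(b) *$\Phi$ and $\phi$ have the same zeros. In particular, $\Phi(\cdot,\cdot,0)$ is a complementarity function. It satisfies*
$$\|r(x,y)\|^2\le6\,\|(x,y)\|\,\|\Phi(x,y,0)\|\quad\text{for all }x,y\in\mathbb R^n. \tag{10}$$

(c) *$\Phi$ is positively homogeneous, symmetric in $x$ and $y$, globally Lipschitz, and continuously differentiable on $\Omega$. Also, $\Phi(Qx,Qy,\mu)=Q\Phi(x,y,\mu)$ for every orthogonal $Q$ with $Qe=e$.*

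*Proof* (a) The vectors $(1,b)$ with $\|b\|=1$ generate $\mathcal K^n$. For SOC-convexity it therefore suffices to prove the convexity of
$$f=\langle(1,b),\Phi\rangle=216\,\phi_1+\frac{H(\phi_2)}\nu,\qquad H(q)=2\|q\|^2+\|q\|\langle b,q\rangle .$$
The function $H$ is continuously differentiable, and
$$\|q\|^2\le H(q)\le3\|q\|^2,\qquad\|\nabla H(q)\|\le6\|q\|. \tag{11}$$
At $q\ne0$, with $\bar q=q/\|q\|$, its second derivative in a direction $h$ is
$$4\|h\|^2+2\langle\bar q,h\rangle\langle b,h\rangle+\langle b,\bar q\rangle\big(\|h\|^2-\langle\bar q,h\rangle^2\big)\ge\|h\|^2 .$$
Thus $H$ is convex, and so is its perspective $P(q,\nu)=H(q)/\nu$ for $\nu>0$.

Restrict $f$ to a segment contained in $\Omega$, and fix an interior parameter $t_0$. Replace $P$ by its tangent plane at $(\phi_2(t_0),\nu(t_0))$. This gives a smooth function $f_0\le f$ with $f_0(t_0)=f(t_0)$. Put $\theta=\|\phi_2\|/\nu$ at $t_0$, so that $\theta\le2$ by (5). Using $\phi''=w''$, (6) and (11), we obtain
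$$\begin{aligned}f_0''(t_0)&=216w_1''+\frac{\langle\nabla H(\phi_2),w_2''\rangle}{\nu}-\frac{H(\phi_2)}{\nu^2}(3w_1''-N'')\\&\ge216w_1''-6\theta\Big(3w_1''+4\sqrt{w_1''N''}\Big)-9\theta^2w_1''+\theta^2N''\\&=(72-18\theta-9\theta^2)\,w_1''+\Big(12\sqrt{w_1''}-\theta\sqrt{N''}\Big)^2\ \ge\ 0.\end{aligned}$$
So the lower second symmetric derivative of the continuous function $f$ is nonnegative at every interior point. Hence $f$ is convex on the segment.

Outside $\Omega$, we have $\mu=0$, and $x,y$ are real multiples of one vector $(1,a)$ with $\|a\|=1$. These points form a set of dimension $n$. For fixed $p\in\Omega$, the lines through $p$ that meet this set fill a set of dimension at most $n+1<2n+1$. Every segment is therefore a limit of segments in $\Omega$, and $f$ is convex everywhere by continuity.

Finally, $\|\Pi\Phi\|=\max\{\langle c,\Phi\rangle\mid c\in\mathcal K^n,\ \|c\|\le1\}$ is nonnegative and convex. So is its square.

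(b) Write $\Phi=(\Phi_1,\Phi_2)$. By (4), $\|\phi_2\|^2=\nu\|\Phi_2\|$ and $216\,\phi_1=\Phi_1-2\|\Phi_2\|$. Thus the zeros coincide, and (5) gives
$$\|\phi\|^2\le3N\cdot\frac{3\|\Phi\|}{216}+2N\|\Phi\|=\frac{49}{24}N\|\Phi\|.$$
Since $\frac{49}{24}(2-\sqrt2)^{-2}<6$, Property 2.3 yields (10).

(c) For $c\in\mathcal K^n$, the function $\langle c,\Phi\rangle$ is finite and sublinear, hence globally Lipschitz. The other assertions follow from (4), because $q\mapsto\|q\|q$ is continuously differentiable. ■

We next show that every cone-convex complementarity function is degenerate when $n\ge3$. Fix $(\bar x,\bar y)\in\mathcal M$ with $\bar x\ne0$ and $\bar y\ne0$, and consider the problem
$$\text{find }\zeta\in\mathbb R^n\text{ such that }(\bar x+\zeta,\bar y+\zeta)\in\mathcal M. \tag{12}$$
This is the problem of projecting $\bar x-\bar y$ onto $\mathcal K^n$. Its natural residual equals $\zeta$, so its only solution is $0$. The tangent parabola used below is the familiar source of square-root error bounds for conic systems; compare [14].

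**Proposition 3.2** *Let $n\ge3$, let $F$ be a cone-convex complementarity function for $\mathcal K^n$, and put $G(\zeta)=F(\bar x+\zeta,\bar y+\zeta)$.*

(a) *Every element of $\partial F(\bar x,\bar y)$ has rank at most two.*

(b) *There is a curve with $\zeta(t)\to0$, $\|\zeta(t)\|\ge t$ and $G(\zeta(t))=O(t^2)$ as $t\downarrow0$.*

(c) *Let $|\cdot|$ be the norm of any inner product on $\mathbb R^n$, and let $\lambda<1/2$. There are points $\zeta\neq0$ arbitrarily close to $0$, and $V\in\partial G(\zeta)$, such that every solution $d$ of the Newton equation $Vd=-G(\zeta)$ satisfies $|\zeta+d|\ge\lambda|\zeta|$.*

*Proof* Write $\bar x=\alpha(1,b)$ and $\bar y=\beta(1,-b)$, with $\alpha,\beta>0$ and $\|b\|=1$.

(a) Let $V\in\partial F(\bar x,\bar y)$ and $c\in\mathcal C^*$. Then $V^Tc$ is a subgradient of $\langle c,F\rangle$ at $(\bar x,\bar y)$. This function vanishes there and, by Lemma 2.1, is nonpositive on $\mathcal K^n\times\mathcal K^n$. So $V^Tc$ is normal to $\mathcal K^n\times\mathcal K^n$ at $(\bar x,\bar y)$. It therefore lies in the span of $(\bar y,0)$ and $(0,\bar x)$. Since $\mathcal C^*$ spans $\mathbb R^m$, the claim follows.

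(b) Choose a unit vector $b'\perp b$ and put $\zeta(t)=\big(t^2/(2\min\{\alpha,\beta\}),\,tb'\big)$. Then $(\bar x+\zeta(t),\bar y+\zeta(t))$ is feasible. In Lemma 2.1, $u$ must be a multiple of $\bar x$ and $v$ a multiple of $\bar y$. Hence $\|G(\zeta(t))\|\le L\langle u+v,\zeta(t)\rangle=O(t^2)$.

(c) Choose $s\in(1,2)$ with $1-1/s\ge\lambda$, and let $\delta>0$. The function $\ln\|G(\zeta)\|-s\ln|\zeta|$ is locally Lipschitz away from $0$, and it tends to $-\infty$ along the curve in (b). For small $\varepsilon$, its minimum on $\{\varepsilon\le|\zeta|\le\delta\}$ is therefore attained at a point with $|\zeta|<\delta$.

Denote the inner product by $(\cdot\,|\,\cdot)$. At the minimizer, Clarke's multiplier and chain rules [4] give $V\in\partial G(\zeta)$ and $s'\ge s$ such that
$$\frac{\langle G(\zeta),Vd\rangle}{\|G(\zeta)\|^2}=s'\,\frac{(\zeta\,|\,d)}{|\zeta|^2}\quad\text{for all }d.$$
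If $Vd=-G(\zeta)$, then $(\zeta\,|\,\zeta+d)=(1-1/s')|\zeta|^2\ge\lambda|\zeta|^2$. The Cauchy–Schwarz inequality completes the proof. ■

**Example 3.1** The constant $1/2$ in Proposition 3.2(c) cannot be increased.

To see this, take $F=\Phi(\cdot,\cdot,0)$, and regard $\phi$ and $\nu$ as functions of $\zeta$ in (12). They are smooth near $0$, and $J=D\phi(0)$ is invertible by Property 2.3. For small $\zeta$, the linear system
$$D\phi_1\,d=-\phi_1,\qquad D\phi_2\,d=-\frac12\Big(1-\frac{D\nu\,d}{\nu}\Big)\phi_2$$
therefore has a unique solution $d=O(\|\zeta\|)$. Differentiating (4) shows that $d$ solves the Newton equation for $G$, and that it is the only solution if $\phi_2\ne0$. Moreover,
$$\phi(\zeta+d)=\big(0,\tfrac12\phi_2(\zeta)\big)+O(\|\zeta\|^2).$$
In the norm $|\zeta|=\|J\zeta\|$, this gives $|\zeta+d|\le\frac12|\zeta|+O(|\zeta|^2)$.

## 4. Characterization of the best exponents

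We now return to an arbitrary closed convex cone $K\subseteq\mathbb R^n$.

**Proposition 4.1** *Suppose that $K$ is not polyhedral, and let $F$ be cone-convex and vanish on $\mathcal M$. For every $\rho>0$ there are feasible pairs $p_j$ such that*
$$\|p_j\|\le\rho,\qquad0\ne r(p_j)\to0,\qquad\|F(p_j)\|=O(\|r(p_j)\|^2).$$

*Proof* By rescaling the argument of $F$, we may take $\rho=2$. Assume that no such sequence exists. Then, for feasible $p_j$ with $\|p_j\|\le2$ and for positive $\varepsilon_j\to0$,
$$r(p_j)\to0\ \text{ and }\ F(p_j)=O(\varepsilon_j^2)\quad\Longrightarrow\quad r(p_j)=o(\varepsilon_j). \tag{13}$$
We shall deduce that $K$ is polyhedral.

For $t>0$, let $Z_t$ be the set of $z$ with $\|z\|\le1$ for which $(u,v)=T(z)$ satisfies (3) with $t$ in place of $L$. These sets are compact and increase with $t$.

Write $z\sim z'$ if $T(z)=(x,y)$ and $T(z')=(x',y')$ satisfy $\langle x,y'\rangle=\langle x',y\rangle=0$. This relation is closed. If $z\sim z'$, then the segment from $T(z)$ to $T(z')$ lies in $\mathcal M$, so $T$ and $\Pi$ are affine on $[z,z']$. If also $z,z'\in Z_t$, then $[z,z']\subseteq Z_t$.

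*Step 1. If $z_j\in Z_t$ and $\varepsilon_j\to0^+$, then a subsequence of*
$$\Pi_j(\xi)=\frac{\Pi(z_j+\varepsilon_j\xi)-\Pi z_j}{\varepsilon_j}$$
*converges locally uniformly to the orthogonal projection onto a linear subspace.*

The maps $\Pi_j$ are nonexpansive and fix $0$. So a subsequence converges locally uniformly to a nonexpansive map $P$ with $P(0)=0$. Let $A$ and $B$ be the convex hulls of the ranges of $P$ and $I-P$. Take convex combinations
$$a=\sum_i\alpha_iP(\xi_i)\in A,\qquad b=\sum_l\beta_l\big(\eta_l-P(\eta_l)\big)\in B.$$
With $(u_j,v_j)=T(z_j)$, define feasible pairs by
$$\begin{aligned}x_j&=\sum_i\alpha_i\,\Pi(z_j+\varepsilon_j\xi_i)=u_j+\varepsilon_ja+o(\varepsilon_j),\\y_j&=\sum_l\beta_l\,(\Pi-I)(z_j+\varepsilon_j\eta_l)=v_j-\varepsilon_jb+o(\varepsilon_j).\end{aligned}$$
The two inner products in Property 2.1(c) are nonnegative, so each satisfies the bound stated there. It follows that $\langle v_j,x_j\rangle+\langle u_j,y_j\rangle=O(\varepsilon_j^2)$. Since $z_j\in Z_t$, we get $F(x_j,y_j)=O(\varepsilon_j^2)$. On the other hand,
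$$r(x_j,y_j)=\varepsilon_j\big(a-P(a+b)\big)+o(\varepsilon_j).$$
By (13), $P(a+b)=a$.

The graph of $P$ is therefore the convex set $\{(a+b,a)\mid a\in A,\ b\in B\}$. Hence $P$ is affine, and so linear. Taking $b=0$ gives $P^2=P$. A nonexpansive linear idempotent is an orthogonal projection.

*Step 2. A rank function.* With $d\xi$ the uniform probability measure on the unit sphere, put
$$k_\varepsilon(z)=\frac n\varepsilon\int\langle\Pi(z+\varepsilon\xi)-\Pi z,\ \xi\rangle\,d\xi .$$
This is continuous in $(\varepsilon,z)$. For a linear map $P$, we have $n\int\langle P\xi,\xi\rangle\,d\xi=\operatorname{tr}P$. By Step 1, the distance from $k_\varepsilon(z)$ to the integers therefore tends to $0$ with $\varepsilon$, uniformly on $Z_t$. Once this distance stays below $1/4$, the nearest integer cannot change with $\varepsilon$.

Thus $k(z)=\lim_{\varepsilon\to0}k_\varepsilon(z)$ exists, and the convergence is uniform on each $Z_t$. So $k$ is integer-valued and continuous on each $Z_t$. In particular, it is constant on segments in $Z_t$, and
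$$z,z'\in Z_t,\quad z\sim z'\quad\Longrightarrow\quad k(z)=k(z'). \tag{14}$$

*Step 3. Generic points.* Let $\mathcal G$ be the set of points of the open unit ball at which $\Pi$ is differentiable and (2) holds. By Rademacher's theorem and Property 2.2, it has full measure in that ball. Put $Z=\{z\in Z_L\mid\|z\|\le\frac12\}$.

Let $z\in\mathcal G$ and $(x,y)=T(z)$. Lemma 2.1 supplies $u\in K\cap y^\perp$ and $v\in K^*\cap x^\perp$. By (2), there is $\delta\in(0,1]$ with
$$x-\delta u\in K,\qquad y-\delta v\in K^*. \tag{15}$$
Then $0\le\delta\langle u,v\rangle\le\langle x,v\rangle=0$, so $(u,v)\in\mathcal M$. The point $\sigma(z):=u-v$ therefore satisfies $\sigma(z)\in Z$ and $\sigma(z)\sim z$.

By (3) and (15), we also have $z\in Z_{L/\delta}$. Step 1 with $z_j=z$, together with (14), now shows that
$$D\Pi(z)\text{ is an orthogonal projection of rank }k(z)=k(\sigma(z)). \tag{16}$$

*Step 4. $\Pi$ is linear near every $z^*\in Z$.* We claim first that $k=k(z^*)$ on $\mathcal G\cap\mathcal U$, for some open ball $\mathcal U$ about $z^*$ inside the unit ball. Otherwise there are $z_j\in\mathcal G$ with $z_j\to z^*$ and $k(z_j)\ne k(z^*)$. Along a subsequence, $\sigma(z_j)\to z^\circ\in Z$, and $z^\circ\sim z^*$. For large $j$, continuity of $k$ on $Z$, (14) and (16) give
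$$k(z_j)=k(\sigma(z_j))=k(z^\circ)=k(z^*),$$
a contradiction.

We now argue as in Reshetnyak's proof of Liouville's rigidity theorem (see [7]). Let $\psi=\frac12\|\Pi z\|^2$, so that $\nabla\psi=\Pi$. By (16), almost everywhere in $\mathcal U$,
$$\Delta\psi=k(z^*),\qquad\sum_{i,l}(\partial_i\partial_l\psi)^2=k(z^*).$$
Since $\Pi$ is Lipschitz, the first identity holds in the sense of distributions. By Weyl's lemma, $\psi$ is smooth in $\mathcal U$, and its second derivatives are harmonic. Applying $\Delta$ to the second identity gives
$$\sum_{i,l}\|\nabla\partial_i\partial_l\psi\|^2=0.$$
So $D\Pi$ is a constant matrix $P$ on $\mathcal U$. As $\Pi$ is positively homogeneous, Euler's identity gives $\Pi z=Pz$ on $\mathcal U$.

*Step 5. Conclusion.* Cover the compact set $Z$ by finitely many of these balls, and let $P_1,\dots,P_s$ be the distinct matrices that occur. For $z\in\mathcal G$, the map $\Pi$ is affine on $[\sigma(z),z]$ and agrees with some $P_i$ near $\sigma(z)$. Hence $\Pi z=P_iz$. By density and homogeneity,
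$$\Pi z\in\{P_1z,\dots,P_sz\}\quad\text{for all }z\in\mathbb R^n .$$
For each $i\ne l$, choose a hyperplane containing $\ker(P_i-P_l)$. On each open region cut out by these hyperplanes, the vectors $P_iz$ are distinct. By continuity and connectedness, $\Pi$ equals a single $P_i$ on that region and on its closure, which is a polyhedral cone.

Thus $K=\Pi(\mathbb R^n)$ is a finite union of finitely generated cones. Being convex, it is finitely generated. This contradicts the hypothesis. ■

To find the exponents that do occur, we use a converse of Lemma 2.1.

**Lemma 4.1** *Let $S$ be a nonempty compact set of feasible pairs, and put*
$$h(x,y)=\min_{(u,v)\in S}\big(\langle v,x\rangle+\langle u,y\rangle\big).$$
*Suppose that $h=0$ on $\mathcal M$, and that $\|r\|\le\kappa h^\gamma$ on the feasible pairs of the unit ball, where $0<\gamma\le1$. Then $F=(-h,\operatorname{dist}(\cdot,K\times K^*))$ is an $\mathbb R^2_+$-convex complementarity function with exponent $\gamma$.*

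*Proof* Both components are sublinear and vanish on $\mathcal M$. Let $\|p\|\le1$, let $p'$ be its projection onto $K\times K^*$, and put $\delta=\|p-p'\|$. Then $\|p'\|\le1$ and $\delta\le1$. If $\ell$ is a Lipschitz constant of $h$, then
$$\|r(p)\|\le\delta+\|r(p')\|\le\delta^\gamma+\kappa\big(|h(p)|+\ell\delta\big)^\gamma\le\kappa'\|F(p)\|^\gamma .$$
By homogeneity, $F$ has no zeros outside $\mathcal M$. ■

The next example deforms $\mathcal K^3$, using the unit discs of the classical Day–James planes.

**Example 4.1** Let $2\le\beta<\infty$ and $\beta'=\beta/(\beta-1)$. Let $B\subseteq\mathbb R^2$ coincide with the unit ball of $\ell_\beta$ in the first and third quadrants, and with that of $\ell_{\beta'}$ in the other two. Then the cone $K=\{\lambda(1,a)\mid\lambda\ge0,\ a\in B\}$ has $\gamma(K)=1/\beta$, and this exponent is attained.

We first describe $B$. The right half of its boundary is a graph $s=1-g(t)$, where
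$$g(t)=1-(1-t^\beta)^{1/\beta}\quad(0\le t<1),\qquad g(t)=1-(1-|t|^{\beta'})^{1/\beta'}\quad(-1<t\le0).$$
The function $g$ is $C^1$, and $g''(t)\ge(\beta'-1)|t|^{\beta-2}$ for $t\ne0$. Integrating twice gives, for some $c>0$,
$$g(t)-g(t_0)-g'(t_0)(t-t_0)\ge c\,|t-t_0|^\beta. \tag{17}$$
The symmetries $(s,t)\mapsto(t,s)$ and $(s,t)\mapsto(-s,-t)$ give the other three halves of the boundary. So $B$ is strictly convex with $C^1$ boundary. By Hölder's inequality in each quadrant, its polar $B^\circ$ is its mirror image in the $s$-axis, and $K^*$ is the cone over $B^\circ$.

For a boundary point $a$ of $B$, let $a^*\in B^\circ$ be the unique point with $\langle a,a^*\rangle=1$. There is $c'>0$, independent of $a$, such that
$$1-\langle a^*,b\rangle\ge c'\|b-a\|^\beta\quad\text{for all }b\in B. \tag{18}$$
For boundary points $b$ near $a$, this follows from (17), in a graph where $a$ has $|t_0|\le2^{-1/\beta}$. For the remaining boundary points it follows from strict convexity and compactness. It extends to all of $B$ because the right side is convex in $b$.

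To attain the exponent, let $S$ consist of $(e,0)$, $(0,e)$, and all pairs $(u,v)=((1,a),(1,-a^*))$. Then $h=0$ on $\mathcal M$. Let $(x,y)$ be feasible and in the unit ball. For pairs of the last kind, (18) and its mirror image give
$$\langle v,x\rangle\ge c'\operatorname{dist}(x,\mathbb R_+u)^\beta,\qquad\langle u,y\rangle\ge c'\operatorname{dist}(y,\mathbb R_+v)^\beta,$$
and $\mathbb R_+u\times\mathbb R_+v\subseteq\mathcal M$. For the first two pairs, we have $\|r\|\le\|y\|\le2\langle e,y\rangle$ and $\|r\|\le\|x\|\le2\langle e,x\rangle$. Hence $\|r\|\le\kappa h^{1/\beta}$, and Lemma 4.1 applies.

To see that no larger exponent is possible, let $F$ be any cone-convex complementarity function. Apply Lemma 2.1 at $\bar x=(1,1,0)$, $\bar y=(1,-1,0)$. The resulting $u$ and $v$ are multiples of $\bar x$ and $\bar y$. For small $t>0$, put $s=(1-t^\beta)^{1/\beta}$ and consider the feasible pair
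$$x=(1,s,t),\qquad y=(1,-s,t).$$
We have $\langle\bar y,x\rangle=\langle\bar x,y\rangle=1-s\le t^\beta$, so $F(x,y)=O(t^\beta)$. Also $x-y=s\bar x-s\bar y$, so $r(x,y)=(1-s,0,t)$ has norm at least $t$. The same orders hold after multiplying $(x,y)$ by any fixed positive number. Thus every exponent of $F$ is at most $1/\beta$.

**Proposition 4.2** *Let $K\subseteq\mathbb R^n$ be a closed convex cone.*

(a) *If $K$ is polyhedral, then $\gamma(K)=1$. Otherwise $\gamma(K)\le1/2$.*

(b) *For $n\ge3$, $\gamma(\mathcal K^n)=1/2$, and the SOC-convex function $\Phi(\cdot,\cdot,0)$ attains this exponent.*

(c) *The positive values taken by $\gamma$ are exactly the numbers in $(0,1/2]\cup\{1\}$. All of them occur in dimension three.*

*Proof* (a) Let $K$ be polyhedral. For each face $\mathcal F$, choose $u\in\operatorname{ri}\mathcal F$ and $v\in\operatorname{ri}(K^*\cap\mathcal F^\perp)$, and let $S$ be the finite set of these pairs. The feasible pairs with $\langle v,x\rangle+\langle u,y\rangle=0$ form the set $\mathcal F\times(K^*\cap\mathcal F^\perp)$, and the union of these sets is $\mathcal M$.

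By Hoffman's bound for linear systems [9], the distance from a feasible pair to such a set is at most a constant times $\langle v,x\rangle+\langle u,y\rangle$. So Lemma 4.1 applies with $\gamma=1$.

If $K$ is not polyhedral and $F$ has exponent $\gamma$, then the sequence in Proposition 4.1 satisfies $\|r(p_j)\|=O(\|r(p_j)\|^{2\gamma})$. This forces $\gamma\le1/2$.

Part (b) follows from (a) and (10). Part (c) follows from (a) and Example 4.1. ■

We end with a case that we have not settled. Proposition 4.1 applies to the positive semidefinite cones of order at least two, but Lemma 3.1 uses the fact that $w$ has only two spectral values. Since the semidefinite cone of order two is isomorphic to $\mathcal K^3$, Proposition 3.1 proves the case $k=2$ of the following statement.

**Conjecture 4.1** *For every $k\ge2$, the cone of positive semidefinite $k\times k$ matrices has a complementarity function with values in the symmetric $k\times k$ matrices that is convex in the Löwner order, commutes with orthogonal conjugation, and has exponent $1/2$.*
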